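# A SHORT PROOF OF LOH'S THEOREM ON RESAMPLING INTERVALS FOR AN ENDPOINT

Claude

*Autonomous unpublished manuscript*

Loh (1984) determined when the bootstrap and random subsample intervals for an endpoint are asymptotically exact, for independent observations from a distribution whose tail varies regularly at that endpoint. We give a short, self-contained proof under the same assumptions, with atoms allowed. It uses Fubini's theorem and bounded convergence, and no distribution theory for order statistics.

**1. Introduction.** The bootstrap of Efron (1979) does not consistently estimate the distribution of the maximum of a uniform sample (Bickel and Freedman, 1981). Loh (1984) found that it nevertheless gives asymptotically exact confidence intervals for an endpoint when the tail has one particular index. The same holds, with a different index, for the random subsamples of Hartigan (1969).

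Let $X_1,X_2,\ldots$ be independent with cdf $F(x-\theta)$, where $F(0)=1$ and $F(x)<1$ for $x<0$. Put
$$G(t)=1-F(-t)=P(\theta-X_1<t),\qquad t>0,$$
so that $G(t)>0$. Loh's assumption is that, for some $\delta\ge0$,
$$\lim_{t\downarrow0}G(ct)/G(t)=c^\delta\quad\text{for all }c>0. \tag{1.1}$$
Write $X_{(1)}\le\cdots\le X_{(n)}$ for the first $n$ observations in order. Both resampling methods lead to the intervals
$$I_k=(X_{(n)},\;2X_{(n)}-X_{(n-k)}),\qquad 1\le k<n. \tag{1.2}$$
For fixed $k$, the bootstrap gives $I_k$ the nominal level $1-e^{-k}$, and random subsampling gives it $1-2^{-k}$. Loh's main result, his Theorem 3.2, says that the first level is asymptotically correct exactly when $2^{-\delta}=1-e^{-1}$, and the second exactly when $\delta=1$.

We prove this in Section 3. The idea is that $I_k$ misses $\theta$ when each of the $k$ largest observations lies in the lower half of the gap between $X_{(n-k)}$ and $\theta$. Once the labels of these observations and the values of all the others are fixed, the probability of a miss is a product of $k$ factors. By (1.1), each factor is close to $1-2^{-\delta}$. Section 4 applies the result to Loh's generalized bootstrap, for known $\delta$ and no atom at $\theta$.

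**2. Survey of known proofs.** Loh deduces his theorem from a coverage formula of Weissman (1981), which extends those of Robson and Whitlock (1964) and Cooke (1979). All the difficulty is in that formula. We know two routes to it, and we assume no result from either.

The first goes through extreme value theory. For $\delta>0$, the normalized distances from $\theta$ to the $k+1$ largest observations converge jointly to $(\Gamma_1^{1/\delta},\ldots,\Gamma_{k+1}^{1/\delta})$, where the $\Gamma_j$ are partial sums of independent standard exponentials. One then passes to a ratio and identifies the beta law of $\Gamma_1/\Gamma_{k+1}$. The briefest version we know is that of Ipsen, Maller and Resnick (2017, equations (3.11) and (4.4)), written for Poisson points. It relies on a quantile representation of the ordered points, the inversion theorem for regularly varying functions, and the relation between gamma and beta laws. Their Section 6 surveys the earlier results on ratios of order statistics, including Smid and Stam (1975) and Lanzinger and Stadtmüller (2002). Most of those results assume a continuous distribution.

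The second route is the closest to ours. For continuous $F$, given $X_{(n-k)}$, the $k$ largest observations are distributed as an ordered sample from the distribution truncated at $X_{(n-k)}$ (see de Haan and Ferreira, 2006, Lemma 3.4.1). Ipsen, Maller and Resnick combine the Poisson form of this property with regular variation in the proof of their Proposition 4.3. However, (1.1) allows atoms arbitrarily near $\theta$. For example, it holds with $\delta=1$ if $X_1=\theta-1/j$ with probability $1/\{j(j+1)\}$, $j\ge1$. For such distributions the order statistics are not a Markov chain (Arnold, Becker, Gather and Zahedi, 1984).

We take the idea of conditioning from this second route. For continuous $F$, our bound (3.2) reduces to the identity which that route gives. The simplification is to hold fixed the unordered observations outside a given set of labels, with the usual device of breaking ties by label. Independence then gives the factorization directly, for every $F$. No conditional law of order statistics has to be derived or quoted, and no reduction to the continuous case is needed. The normalizing constants, inverse functions and limit laws of the first route do not appear.

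**3. Bootstrap and random subsample intervals.** We first recall where the nominal levels come from. A bootstrap sample and a uniformly chosen nonempty subsample omit $k$ specified observations with respective probabilities
$$(1-k/n)^n\to e^{-k},\qquad (2^{n-k}-1)/(2^n-1)\to2^{-k}. \tag{3.1}$$
Thus $X_{(n-k)}$ serves as the $e^{-k}$ or $2^{-k}$ quantile of the resampled maximum. Reflecting it about $X_{(n)}$ gives (1.2). We now find the true coverage.

THEOREM 3.1. *Assume* (1.1) *and* $P(X_1=\theta)=0$. *For each fixed* $k\ge1$,
$$P(\theta\notin I_k)\to(1-2^{-\delta})^k\quad\text{as }n\to\infty.$$

PROOF. Let $Y_j=\theta-X_j$, which is positive a.s., and let $T=\theta-X_{(n-k)}$ be the $(k+1)$th smallest of $Y_1,\ldots,Y_n$. Up to a null set, $\{\theta\notin I_k\}$ is the event
$$M=\{Y_j\ge T/2\text{ for all }j\le n\}.$$
For $t>0$ define
$$a(t)=P(Y_1\ge t/2\mid Y_1<t)=1-G(t/2)/G(t),$$
$$b(t)=P(Y_1\ge t/2\mid Y_1\le t)=1-G(t/2)/G(t+).$$
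Then $0\le a\le b\le1$. We claim that
$$E\{a(T)^k\}\le P(M)\le E\{b(T)^k\}. \tag{3.2}$$

Rank $Y_1,\ldots,Y_n$ in increasing order, with the smaller label first in a tie. For a set $S$ of $k$ labels, let $A_S$ be the event that these labels take the first $k$ places. Hold fixed the $Y_j$ with $j\notin S$. Let $t$ be their minimum and $m$ the first label among them that attains it. Then $A_S$ occurs exactly when $Y_j\in J_j$ for every $j\in S$, where
$$J_j=(0,t]\ \text{ if }j<m,\qquad J_j=(0,t)\ \text{ if }j>m.$$
On $A_S$ we have $T=t$. Writing $P_S$ for probability over the $k$ remaining variables, we get by independence
$$P_S(A_S\cap M)=\prod_{j\in S}P(Y_j\in J_j,\ Y_j\ge t/2)=P_S(A_S)\prod_{j\in S}P(Y_j\ge t/2\mid Y_j\in J_j).$$
Each factor in the last product is $a(t)$ or $b(t)$, so that product lies between $a(t)^k$ and $b(t)^k$. Integrate over the fixed variables and sum over $S$. Since the $A_S$ partition the sample space, this gives (3.2).

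For every $c>1$ we have $G(t)\le G(t+)\le G(ct)$. Applying (1.1) and then letting $c\downarrow1$ shows that $G(t+)/G(t)\to1$ as $t\downarrow0$. Hence $a(t)$ and $b(t)$ both tend to $1-2^{-\delta}$. Also $T\to0$ a.s., because for each $\varepsilon>0$ we have $G(\varepsilon)>0$, so infinitely many $Y_j$ fall below $\varepsilon$. Bounded convergence in (3.2) completes the proof. □

THEOREM 3.2 (Loh). *Assume* (1.1) *and fix* $k\ge1$. *As* $n\to\infty$,

(i) $P(\theta\in I_k)$ *tends to the bootstrap level* $1-e^{-k}$ *if and only if* $\delta=\log(1-e^{-1})/\log(1/2)$;

(ii) $P(\theta\in I_k)$ *tends to the random subsample level* $1-2^{-k}$ *if and only if* $\delta=1$.

PROOF. If there is no atom at $\theta$, Theorem 3.1 reduces the two convergence statements to $1-2^{-\delta}=e^{-1}$ and $1-2^{-\delta}=1/2$. These equations have the stated solutions.

If there is an atom at $\theta$, then $G(0+)>0$, which forces $\delta=0$. Also $X_{(n)}=\theta$ eventually, a.s., so the coverage of the open interval $I_k$ tends to $0$. Both sides of each equivalence are then false. □

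Loh's exact result for the uniform distribution also follows.

COROLLARY 3.1. *If* $G(t)=(t/s)^\delta$ *for* $0<t\le s$, *where* $s,\delta>0$, *then* $P(\theta\in I_k)=1-(1-2^{-\delta})^k$ *for all* $n>k$. *For a uniform distribution this is* $1-2^{-k}$.

PROOF. Here $a(T)=b(T)=1-2^{-\delta}$ a.s., so the two bounds in (3.2) coincide. □

**4. The generalized bootstrap.** Suppose $\delta$ is known and put $q=1-2^{-\delta}$. Loh's generalized bootstrap makes $n$ independent draws, each selecting rank $j$ with probability $p_j$, where
$$p_1+\cdots+p_{n-j}=q^{j/n}\quad(1\le j<n),\qquad p_n=1-q^{1/n}. \tag{4.1}$$
Let $\hat\theta^*$ be the largest observation drawn, and let $P_*$ denote probability given the data. The scheme assigns to $I_k$ the level $P_*(\hat\theta^*>X_{(n-k)})$. The next result is Loh's Theorem 4.1 and Corollary 4.1.

THEOREM 4.1. *Assume* (1.1) *with* $\delta$ *known, and* $P(X_1=\theta)=0$, *which is automatic if* $\delta>0$. *Fix* $k\ge1$. *Then* $P(\theta\in I_k)\to1-q^k$, *and with probability tending to one the level assigned to* $I_k$ *is exactly* $1-q^k$.

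PROOF. The first assertion is Theorem 3.1. By (4.1), all $n$ draws avoid the top $k$ ranks with probability $(q^{k/n})^n=q^k$. The assigned level is therefore $1-q^k$ on the event $D=\{X_{(n-k)}<X_{(n-k+1)}\}$.

Repeat the proof of (3.2) with $D$ in place of $M$. On $A_S$, the event $D$ says that $Y_j<t$ for all $j\in S$, so each factor is now $1$ or $G(t)/G(t+)$. Hence
$$P(D)\ge E[\{G(T)/G(T+)\}^k]\to1.\qquad\square$$

An atom at $\theta$ must be excluded here, since it makes $I_k$ eventually empty. The limit $P(D)\to1$ also shows that, without such an atom, ties do not affect the limiting nominal levels obtained from (3.1).

**5. Remarks.** The factor $1/2$ plays no special role in the proof of Theorem 3.1. Replacing it by $r/(1+r)$, with $r>0$, gives under the same assumptions
$$P\{\theta<X_{(n)}+r(X_{(n)}-X_{(n-k)})\}\to1-[1-\{r/(1+r)\}^\delta]^k.$$
This is the one-sided form of Weissman's formula.

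The proof uses no symmetry among the observations, so they need not be identically distributed. Let them be independent and a.s. below $\theta$, with $G_j(t)=P(\theta-X_j<t)>0$ for $t>0$. Suppose that for each $c$, (1.1) holds for $G_j$ uniformly in $j$ with a common $\delta$, and that $\sum_jG_j(\varepsilon)=\infty$ for every $\varepsilon>0$. Define $a_j$ and $b_j$ from $G_j$ as before. Then (3.2) holds with $a=\inf_ja_j$ and $b=\sup_jb_j$. Both functions tend to $1-2^{-\delta}$ at zero, and $T\to0$ a.s. by the second Borel–Cantelli lemma. The conclusions of Theorems 3.1 and 3.2 therefore hold in this setting too.

Loh's paper also studies the nonconvergence of the resampling distributions and the bias and mean squared error of point estimators. These results play no part in the coverage theorem and are not treated here.

## REFERENCES

ARNOLD, B. C., BECKER, A., GATHER, U. and ZAHEDI, H. (1984). On the Markov property of order statistics. *J. Statist. Plann. Inference* **9** 147–154.

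BICKEL, P. J. and FREEDMAN, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* **9** 1196–1217.

COOKE, P. (1979). Statistical inference for bounds of random variables. *Biometrika* **66** 367–374.

DE HAAN, L. and FERREIRA, A. (2006). *Extreme Value Theory: An Introduction.* Springer, New York.

EFRON, B. (1979). Bootstrap methods: another look at the jackknife. *Ann. Statist.* **7** 1–26.

HARTIGAN, J. A. (1969). Using subsample values as typical values. *J. Amer. Statist. Assoc.* **64** 1303–1317.

IPSEN, Y., MALLER, R. and RESNICK, S. (2017). Ratios of ordered points of point processes with regularly varying intensity measures. arXiv:1707.09653.

LANZINGER, H. and STADTMÜLLER, U. (2002). Tauberian theorems and limit distributions for upper order statistics. *Publ. Inst. Math. (Beograd) (N.S.)* **71(85)** 41–53.

LOH, W.-Y. (1984). Estimating an endpoint of a distribution with resampling methods. *Ann. Statist.* **12** 1543–1550.

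ROBSON, D. S. and WHITLOCK, J. H. (1964). Estimation of a truncation point. *Biometrika* **51** 33–39.

SMID, B. and STAM, A. J. (1975). Convergence in distribution of quotients of order statistics. *Stochastic Process. Appl.* **3** 287–292.

WEISSMAN, I. (1981). Confidence intervals for the threshold parameter. *Comm. Statist.* **A10** 549–557.
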